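# On Complementary Polar Conical Sets over Ordered Fields

Claude

*Autonomous unpublished manuscript*

Witzgall proved the existence of orthogonal solutions for polyhedral cones over every ordered field, and for general cones, under an interior point hypothesis, over the reals. We determine the ordered fields over which the second theorem holds when the cones are products of polyhedral cones and of altogether at most $k$ quadratic cones of arbitrary dimensions. For $k=1$ they are the Euclidean fields. For $k\ge2$ they are the fields whose natural valuation is henselian with real closed residue field, and whose positive elements have $p$th roots for all primes $p\le 2^k$. Thus two quadratic cones force a subfield of the reals to be real closed, while no fixed number of them does so for general ordered fields. As an application, for a prime $p$ the real set $\{x\ge0,\ x^p\le a\}$ has no representation by fewer than $\log_2p$ second-order cones, whatever their dimensions.

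Key words: Duality; henselian fields; ordered fields; polarity; Puiseux series; second-order cones.

## 1. Introduction

Let $R$ be an ordered field. The *polar* of a cone $C\subseteq R^n$ is $C^p=\{Y\mid Y^TX\le0\text{ for all }X\in C\}$. If $C=C^{pp}$, the sets $F=P+C$ and $G=Q+C^p$ are *complementary polar conical sets*. Given a second cone $K=K^{pp}$, vectors $U,V$ are *orthogonal solutions* if

$$U\in F\cap K,\qquad V\in G\cap(-K^p),\qquad U^TV=0=(U-P)^T(V-Q).$$

Extending Tucker's form of linear programming duality [2], Witzgall [1] showed that orthogonal solutions exist over every ordered field if $C,K$ are polyhedral and both intersections are nonempty. For curved cones he works over the real field $\mathbb R$. Let $S^I$ denote the relative interior of a convex set $S$, that is, the set of $X\in S$ such that every segment of $S$ ending in $X$ can be prolonged beyond $X$ within $S$.

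**THEOREM I** (Witzgall): *Let $R=\mathbb R$. If $F^I\cap K^I\ne\emptyset$ and $G^I\cap(-K^p)^I\neq\emptyset$, then orthogonal solutions exist.*

Our purpose is to find out exactly how far the assumption $R=\mathbb R$ can be weakened. The answer depends on the number of curved cones involved.

A *quadratic cone* is the image, under an invertible matrix over $R$, of

$$\{(x_1,\dots,x_r,h)\mid h\ge0,\ \textstyle\sum d_ix_i^2\le h^2\},\qquad r\ge1,\quad d_i>0.\tag{1}$$

The negative of the polar of (1) is again of the form (1), with coefficients $1/d_i$. This needs no square roots. One inclusion is Cauchy's inequality. For the other, suppose $\eta>0$ and $\sigma:=\sum y_i^2/d_i>\eta^2$. Then the point $x_i=-y_i/d_i$, $h=(\sigma+\eta^2)/2\eta$ lies in (1) and has negative product with $(y,\eta)$. The case $\eta\le0$ is plain.

We call $C,K$ a *$k$-pair* if each of them is, up to an invertible matrix, the product of a polyhedral cone and some quadratic cones, with at most $k$ quadratic factors in all. Linear subspaces count as polyhedral, and dimensions are not restricted. The polars of a $k$-pair form a $k$-pair. The example in [1] of a circular cone and the orthant is a 1-pair.

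Optimal solutions of quadratic programs are known to have large algebraic degree (Nie and Ranestad [3]), and need not be expressible by radicals (Bajaj [4]). Such results exclude particular fields but do not identify the admissible ones. The closest precedents for our classification concern theorems of calculus. Gamboa [5] showed that the extreme value theorem for all polynomials characterizes real closed fields. Brown, Craven and Pelling [6] described by valuations the fields that satisfy Rolle's theorem.

Our upper bound is related in spirit to the work of Allamigeon, Gaubert and Skomra [7], who connect generic nonarchimedean semidefinite programs with stochastic games. Here no genericity is assumed, and all terms of a solution are controlled, not only the leading ones. Section 5 extends a lower bound of Wang [8], for prime exponents, from a special class of second-order cone representations to all of them.

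## 2. Propositions

Let $\bar R$ be the real closure of $R$. The equations and inequalities defining a $k$-pair can be read over $\bar R$. Polars are given there by the same formulas, and relative interior points remain such.

For $U\in F\cap K$ and $V\in G\cap(-K^p)$ one has, as in [1],

$$Q^TU+P^TV-P^TQ=U^TV-(U-P)^T(V-Q)\ge0,\tag{2}$$

with equality precisely for orthogonal solutions. Hence:

**(3)** *Orthogonal solutions over $R$ of a $k$-pair minimize $Q^TU$ on $F\cap K$ and $P^TV$ on $G\cap(-K^p)$, even when these sets are taken over $\bar R$.*

The field $R$ is *Euclidean* if its positive elements are squares. The elements of $R$ that are bounded by integers form the ring $O$ of the *natural valuation*. Its residue field $\kappa$ is a subfield of $\mathbb R$. The valuation is *henselian* if, for every polynomial over $O$, each simple root in $\kappa$ of its reduction lifts to a root in $O$. We call $R$

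*almost real closed*

if the natural valuation is henselian and $\kappa$ is real closed (compare [9]).

We say that Theorem I *holds over $R$* for a class of pairs $C,K$ if its assertion is true for these pairs in every dimension and for all $P,Q$.

**THEOREM F:** *Theorem I holds over the ordered field $R$*

(i) *for all 1-pairs if and only if $R$ is Euclidean;*

(ii) *for all $k$-pairs, where $k\ge2$ is fixed, if and only if $R$ is almost real closed and its positive elements have $p$th roots for every prime $p\le2^k$;*

(iii) *for all $k$-pairs and all $k$ if and only if $R$ is real closed;*

(iv) *for all cones with $C=C^{pp}$, $K=K^{pp}$ if and only if $R\cong\mathbb R$.*

Parts (i) and (iv) are elementary; the substance is in (ii). Each of its two directions has a stronger form. The first uses no polyhedral factors at all.

**THEOREM Q:** *Suppose Theorem I holds over $R$ whenever $C$ and $K$ are both quadratic cones. Then $R$ is almost real closed, and its positive elements have square roots and cube roots. In particular, if $R\subseteq\mathbb R$, then $R$ is real closed.*

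The second needs no interior points. Consider a program with data in $R$,

$$\textit{Minimize }Q^TX\textit{ subject to }U_j:=B_jX+P_j\in K_j,\quad j=1,\dots,l,\tag{4}$$

where at most $k$ of the $K_j$ are quadratic cones and the others are the nonnegative half-line.

**THEOREM D:** *Let $k\ge1$, and let $R$ satisfy the condition given for $k$ in Theorem F(i) or (ii). If program (4) attains its minimum over $\bar R$, then one of its minimizers has coordinates in $R$. Consequently a $k$-pair that has orthogonal solutions over $\bar R$ has them over $R$.*

Thus Witzgall's more general Theorem S also extends to $k$-pairs over these fields, provided its stability hypothesis is read over $\bar R$.

For an ordered abelian group $\Gamma$, let $\kappa((\Gamma))$ be the Hahn field of series $\sum c_\gamma t^\gamma$ with well-ordered support, where $t^\gamma$ is a positive infinitesimal for $\gamma>0$. Let $\Gamma_k$ consist of the rationals whose denominators have only prime factors $\le2^k$. By Theorem F, Theorem I holds over $\mathbb R((\Gamma_k))$ for $k$-pairs. It fails there for $(k+1)$-pairs, since there is a prime between $2^k$ and $2^{k+1}$.

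For instance, Theorem I holds for 2-pairs in all dimensions over $\mathbb R((\Gamma_2))$, although $t$ has no fifth root in this field. For subfields of $\mathbb R$, by contrast, the hierarchy stops at $k=2$.

## 3. Roots

The following examples satisfy the hypothesis of Theorem I. By (3), orthogonal solutions would put their optimal values into $R$. Let $a>0$ be given, and put

$$L=\{(x,y,z)\mid x,y\ge0,\ z^2\le xy\},\qquad -L^p=\{(\xi,\eta,\zeta)\mid\xi,\eta\ge0,\ \zeta^2\le4\xi\eta\}.$$

In the first two examples $Q=(0,0,-1)$, so that $z$ is maximized.

**Square roots.** Take $C=-L$ and $P=(a,1,0)$. If $K$ is the nonnegative orthant, the maximum is $\sqrt a$. If $K=L$, then

$$2z\le\sqrt{xy}+\sqrt{(a-x)(1-y)}\le\sqrt a,$$

and the maximum is $\sqrt a/2$, attained for $x=a/2$, $y=1/2$. In both cases $U=(a/2,1/2,\theta)$, with small $\theta>0$, and $V=(2,2,1)$ are the required interior points.

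**Cube roots.** Put $c=27a/4$, and take

$$K=L,\qquad C=\{y\le0,\ z\ge0,\ x^2\le-cyz\},\qquad P=(0,1,0).$$

On $F\cap K$ one has $z^4\le x^2y^2\le cz(1-y)y^2$. Hence $z^3\le4c/27=a$, and equality is attained for $y=2/3$, $x=z^2/y$. Since $C^p=\{\eta\ge0,\ \zeta\le0,\ c\xi^2\le-4\eta\zeta\}$, interior points are $U=(\theta,1/2,\theta)$, with small $\theta>0$, and $V=(1,c+2,-2)$.

**Roots of order $m\le2^k$.** We use a chain of geometric means of the familiar kind [8, 10]. Write $2^k-m=\sum_{j\in J}2^{k-1-j}$ with $J\subseteq\{0,\dots,k-1\}$, and consider

$$(u_{j+1},w_j,u_j)\in L\quad(0\le j<k),\qquad u_k=a,\qquad w_j=\begin{cases}u_0,&j\in J,\\1,&j\notin J.\end{cases}\tag{5}$$

Repeated squaring shows that, for $u_0>0$, this system can be solved for $u_1,\dots,u_{k-1}$ if and only if $u_0^m\le a$. The vectors formed by the $k$ triples run through a linear manifold $P+C$, where the subspace $C$ is defined over $\mathbb Q$. Take $K=L^k$ and a rational $Q$ with $Q^TU=-u_0$. The maximum of $u_0$ is $a^{1/m}$.

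After multiplying $a$ by an $m$th power we may assume $a>2^{2^k}$. Then $u_j=2^{2^j-1}$, for $j<k$, gives an interior point $U$. Over the reals $C\cap K=\{0\}$, because $u_k=0$ forces $u_{k-1}=\dots=u_0=0$. Hence $C^\perp$ contains an interior point of $-K^p$, which may be chosen rational. Adding a large multiple of it to $Q$ gives an interior point $V$.

## 4. Proofs

We use three standard results [11, 12].

* *Tarski's principle.* Real closed fields admit elimination of quantifiers. In particular, first-order statements pass from $\mathbb R$ to all real closed fields.
* *The Ax–Kochen–Ershov theorem.* A henselian valued field with residue field $\kappa$ of characteristic zero and value group $\Gamma$ satisfies the same first-order sentences as $\kappa((\Gamma))$.
* An ordered field is real closed if and only if it is almost real closed and the value group of its natural valuation is divisible.

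**PROOF OF THEOREM Q:** Square and cube roots were obtained in section 3. For $\lambda\notin[0,1]$ put

$$\varphi_\lambda(s)=\operatorname{sgn}(\lambda)\Big(1-\frac{\lambda(\lambda-1)}{(\lambda-s)^2}\Big).$$

We first show:

**(6)** *Let $\lambda_1,\dots,\lambda_n\in R\setminus[0,1]$, and let $c_1,\dots,c_n\in R$ be positive. Then every root $s\in\bar R$ of $\sum c_i\varphi_{\lambda_i}$ with $0<s<1$ lies in $R$.*

The equation in (6) is that of the contact of two ellipsoids (compare [13]). Put $\alpha_i=c_i/|\lambda_i-1|$ and $\beta_i=c_i/|\lambda_i|$. Let $K$ and $C$ be the cones (1) with coefficients $\alpha_i$ and $\beta_i$ respectively. Let $P=(1,\dots,1,0)$ and $Q=(0,\dots,0,1)$. The points $U=hQ$, for large $h$, and $V=Q/2$ satisfy the hypothesis of Theorem I. By (3), some $x\in R^n$ minimizes over $\bar R^n$ the larger of

$$q_0(x)=\sum\alpha_ix_i^2,\qquad q_1(x)=\sum\beta_i(x_i-1)^2.$$

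The unique minimizer of $(1-s)q_0+sq_1$ is $x_i(s)=s(\lambda_i-1)/(\lambda_i-s)$. Substitution gives

$$q_1(x(s))-q_0(x(s))=\sum c_i\varphi_{\lambda_i}(s)=0.$$

Therefore $x(s)$ is also the unique minimizer of $\max(q_0,q_1)$. So $x_1(s)\in R$, and hence $s\in R$. This proves (6).

Next we show that sufficiently many polynomials divide equations of this kind. Fix $m\ge2$, and for $\delta>0$ put

$$h_0(s)=\big((s+2)^2+\delta^2\big)^{m-1}\big(s-\tfrac12\big)\big(s+\tfrac92\big).$$

**(7)** *For some rational $\delta>0$, the residues of the $\varphi_\lambda$, with $\lambda$ rational, $\lambda\notin[0,1]$ and $\lambda\ne-\frac92$, positively span $\mathbb R[s]/(h_0)$.*

Suppose not. Then for each rational $\delta>0$ there is a linear functional $\ell\ne0$ on $\mathbb R[s]/(h_0)$ with $\ell(\varphi_\lambda)\ge0$ for all these $\lambda$. By continuity this extends to real $\lambda$. Letting $\lambda\downarrow1$ and $\lambda\uparrow0$ gives $\ell(1)=0$. Hence $\psi(\lambda):=\ell((\lambda-s)^{-2})$ satisfies, away from its poles,

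$$\psi(\lambda)\ge0\ \text{ for }\lambda<0,\qquad\psi(\lambda)\le0\ \text{ for }\lambda>1.\tag{8}$$

Now $-\psi$ is the derivative of $\ell((\lambda-s)^{-1})$. The latter is a proper rational function of $\lambda$ with denominator $h_0(\lambda)$. It is nonzero, since its coefficients at infinity are the numbers $\ell(s^j)$. By partial fractions,

$$\psi(\lambda)=\frac{A}{(\lambda-\frac12)^2}+\frac{B}{(\lambda+\frac92)^2}-\frac1{\delta^2}\,T'\Big(\frac{\lambda+2}{\delta}\Big),$$

where $T(u)$ is a proper rational function with denominator $(u^2+1)^{m-1}$. These functions $T$ form a finite-dimensional space independent of $\delta$. Fix a norm on it, normalize $|A|+|B|+\|T\|=1$, and let $\delta\to0$ along a sequence on which $A,B,T$ converge.

Put $\lambda=-2+\delta u$ in (8) and multiply by $\delta^2$. In the limit, $T'(u)\le0$ for all real $u$. As $T$ vanishes at $\pm\infty$, the limit of $T$ is zero.

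The last term of $\psi$ is bounded by a constant times $\|T\|/(\delta^2+(\lambda+2)^2)$. It therefore tends to zero for each $\lambda\ne-2$. So the sum of the first two terms satisfies (8) in the limit, with $|A|+|B|=1$. Letting $\lambda\to\pm\infty$ gives $A=-B$. But then this sum changes sign at $\lambda=-2$, contrary to (8). This proves (7).

**(9)** *For each $m\ge2$ there is a rational $\varepsilon>0$ with the following property. Every monic $f\in R[y]$ of degree $m$, whose coefficients differ from those of $y^m-y^{m-1}$ by less than $\varepsilon$, has a root $y>\frac12$ in $R$.*

Take $\delta$ from (7), and put

$$y(s)=\frac{(s+2)^2+\delta^2}{\frac{25}4+\delta^2},\qquad h(s)=\big(\tfrac{25}4+\delta^2\big)^mf(y(s)).$$

Then $h$ is monic of degree $2m$, and $h=h_0$ for $f=y^m-y^{m-1}$.

By (7), finitely many $\varphi_{\lambda_i}$ already positively span $\mathbb R[s]/(h_0)$. They satisfy a relation $\sum c_i\varphi_{\lambda_i}\equiv0\pmod{h_0}$ with all $c_i>0$. The $c_i$ may be taken rational, since the relation is a rational linear system. Select $2m$ of the $\varphi_{\lambda_i}$ that form a basis, keep the other $c_i$ fixed, and solve

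$$\sum c_i\varphi_{\lambda_i}\equiv0\pmod h$$

by Cramer's rule. The resulting $c_i$ are rational functions over $\mathbb Q$ of the coefficients of $f$, defined and positive at $f=y^m-y^{m-1}$.

Hence there is a rational $\varepsilon>0$ such that, for all real $f$ within $\varepsilon$ of this polynomial, the $c_i$ are defined and positive, $h(\lambda_i)\neq0$, and $h(\frac14)<0<h(\frac34)$. By Tarski's principle the same is true for $f$ over $R$. Then $h$ has a root $s\in\bar R$ between $\frac14$ and $\frac34$. This is a root of $\sum c_i\varphi_{\lambda_i}$, so $s\in R$ by (6). Now $y(s)>\frac12$ is the desired root of $f$.

Finally, let $g\in O[x]$ have degree at most $m$, where $m\ge2$. Suppose that its reduction $\bar g\in\kappa[x]$ has a simple root $\theta\in\mathbb R$. For a rational $r\ne\theta$ close to $\theta$, put $\eta=-g(r)/g'(r)$ and

$$f(y)=\frac{y^mg(r+\eta/y)}{g(r)}=y^m-y^{m-1}-\sum_{j=2}^m\frac{g^{(j)}(r)}{j!\,g'(r)}\,\eta^{j-1}y^{m-j}.$$

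As $r\to\theta$, the residue of $\eta$ tends to zero, so (9) applies. Thus $g$ has a root $r+\eta/y\in O$ within $2|\eta|$ of $r$. Its residue is a root of $\bar g$, and it equals $\theta$ once $r$ is close enough to $\theta$.

This proves that the valuation is henselian. Applied to lifts of minimal polynomials, it also shows that $\kappa$ contains every real number algebraic over $\kappa$. Hence $\kappa$ is real closed. ∎

For Theorem D we need two lemmas. The first explains the number $2^k$. It is a variant of the known logarithmic bound for balanced sets of residues (see [14]).

**LEMMA M:** *Let $\Lambda$ be an abelian group, let $g_0\in\Lambda$, and let $S\subseteq\Lambda$ with $1\le|S|\le k$. Suppose that for each $a\in S$ there is a $b$ such that $a+b$ and $a-b$ are distinct elements of $S\cup\{g_0\}$. Then $\Lambda$ has a nonzero element of order at most $2^k$.*

**PROOF:** Draw arcs from each $a\in S$ to $a+b$ and $a-b$. We find a vertex $r$ and a nonempty set $S'\subseteq S\setminus\{r\}$ such that all arcs from $S'$ end in $S'\cup\{r\}$, and $r$ can be reached from every vertex of $S'$.

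If $g_0$ can be reached from all of $S$, take $r=g_0$ and $S'=S\setminus\{g_0\}$, which is not empty. Otherwise the vertices from which $g_0$ cannot be reached form a set that no arc leaves. A minimal nonempty subset with this property is strongly connected and has more than one element. Let $r$ be one of its elements, and let $S'$ consist of the others.

The equations $2(a-r)=(a+b-r)+(a-b-r)$, for $a\in S'$, form a square homogeneous integer system for the elements $a-r$. By the matrix-tree theorem [15], its determinant $d$ counts the choices of one arc from each vertex of $S'$ that form a tree directed toward $r$. Thus $1\le d\le2^k$. Multiplication by the adjugate matrix gives $d(a-r)=0$ for all $a\in S'$. ∎

Over a Euclidean field every quadratic cone is isomorphic to

$$\{(x,y,z)\mid x,y\ge0,\ q:=xy-z^Tz\ge0\},\tag{10}$$

where $z$ is now a vector, possibly empty. We assume this form in (4). For a half-line, with coordinate $u$, put $q=u$.

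Given $\mu>0$, call $X$ *central* if every $U_j$ is interior to $K_j$ and

$$\sum_jB_j^TV_j=Q,\qquad\text{where }V_j:=\mu\,\nabla q(U_j)/q(U_j).\tag{11}$$

Thus $V_j=\mu/u$ for a half-line, and $V_j=(\mu/q)(y,x,-2z)$ for a cone (10).

**LEMMA C:** *Let $k\ge1$, let $\kappa\subseteq\mathbb R$ be real closed, and let $\Gamma$ be divisible by all primes $p\le2^k$. Let $\tilde\Gamma$ be the divisible hull of $\Gamma$, and put $R=\kappa((\Gamma))$, $\tilde R=\kappa((\tilde\Gamma))$. Suppose that $\mu$ and the data of (4) lie in $R$, and that $X$ is a central point over $\tilde R$. Then all $U_j$ have coordinates in $R$.*

**PROOF:** The group $\Lambda=\tilde\Gamma/\Gamma$ has no nonzero element of order at most $2^k$. In particular it has none of order two. Write $[\gamma]\in\Lambda$ for the class of an exponent $\gamma$.

For a scalar or vector $W$ over $\tilde R$, let $v(W)$ be the least exponent occurring in it, with $v(0)=\infty$. Let $W_g$ be the sum of its terms with exponents in the class $g$. The map $W\mapsto W_g$ is $R$-linear and does not decrease $v$, and $W_0$ has coordinates in $R$.

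For $g,h\ne0$ we have $U_{j,g}=B_jX_g$ and $\sum_jB_j^TV_{j,h}=0$. The same reasoning applies to $X-X_0$ and $V_j-V_{j,0}$. Therefore

$$\sum_jU_{j,g}^TV_{j,h}=0\quad(g,h\neq0),\qquad\sum_j(U_j-U_{j,0})^T(V_j-V_{j,0})=0.\tag{12}$$

We may apply to $U_j$ an automorphism of $K_j$ defined over $R$ that multiplies $q$ by a constant, and the inverse transpose to $V_j$. This preserves the formula for $V_j$ and each summand in (12).

*Normalization.* Let $U_j=(x,y,z)$ belong to a cone (10). With $w=(z/y)_0$, apply the automorphism

$$(x,y,z)\mapsto(x-2w^Tz+w^Tw\,y,\ y,\ z-wy).$$

Afterwards $z/y$ has no term of class $0$. Put

$$a_j=\Big[\frac{v(x)+v(y)}2\Big],\qquad b_j=\Big[\frac{v(x)-v(y)}2\Big],\qquad\omega_j=\frac{xy}q\ge1.$$

The leading exponents of $x$ and $y$ have the classes $a_j+b_j$ and $a_j-b_j$. Writing $V_j=(V_x,V_y,V_z)$, we have

$$xV_x=yV_y=\mu\omega_j,\qquad z^TV_z=-2\mu(\omega_j-1),\tag{13}$$

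and $V_z$ is a scalar multiple of $z$.

Since $z^Tz<xy$, we have $2v(z)\ge v(x)+v(y)$. In case of equality, $[v(z)]=a_j$ and $b_j=[v(z/y)]\ne0$. As $(\omega_j-1)/\omega_j=z^Tz/xy$, this means

$$v(\omega_j-1)=v(\omega_j)\quad\text{implies}\quad[v(z)]=a_j\ \text{ and }\ b_j\neq0.\tag{14}$$

For a half-line put $a_j=[v(u)]$, $b_j=0$ and $\omega_j=1$.

Call $j$ *settled* if $a_j=b_j=0$. For a settled cone (10), $2v(z)>v(x)+v(y)$, and the leading terms of $x,y$ lie in $R$. A scaling $(x,y,z)\mapsto(\alpha x,\beta y,\sqrt{\alpha\beta}\,z)$ over $R$ then makes $U_j$ infinitely close to $(1,1,0)$. For a settled half-line we make $u$ infinitely close to $1$. In both cases $U_{j,g}$ is infinitesimal for $g\ne0$, and $v(V_j)\ge v(\mu)$. Hence

$$v(U_{j,g}^TV_{j,h})>v(\mu)\qquad\text{for settled }j\text{ and }g\neq0.\tag{15}$$

*All indices are settled.* Suppose not. Let $\sigma$ be the least value of $v(\mu\omega_j)$ over the unsettled $j$, and call the unsettled indices attaining it *dominant*. Note that $\sigma\le v(\mu)$.

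Let $m_j(g)$ be the coefficient of $t^\sigma$ in $U_{j,g}^TV_{j,[\sigma]-g}$. By (13), $m_j=0$ if $j$ is unsettled but not dominant. By (12) and (15), the function

$$m:=\sum_{j\text{ dominant}}m_j\qquad\text{vanishes outside }\{0,[\sigma]\}.$$

For dominant $j$, only leading terms contribute to $m_j$. Let $A_j>0$ and $A_j'\ge0$ be the coefficients of $t^\sigma$ in $\mu\omega_j$ and $\mu(\omega_j-1)$. Let $\delta_g$ be the indicator function of $g$. Then (13) and (14) give

$$m_j=A_j(\delta_{a_j+b_j}+\delta_{a_j-b_j})-2A_j'\,\delta_{a_j}$$

for a cone (10), and $m_j=A_j\delta_{a_j}$ for a half-line. Moreover, $A'_j>0$ implies $b_j\ne0$.

There is a class $g_0$ outside of which $m$ is nowhere positive. If $\sigma=v(\mu)$, then $[\sigma]=0$, and we take $g_0=0$. If $\sigma<v(\mu)$, then every dominant index belongs to a quadratic cone and has $A'_j=A_j$. The values of $m$ then add up to zero, so at most one of $m(0)$, $m([\sigma])$ is positive.

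Let $S$ be the set of the $a_j$ with $j$ dominant and $A_j'>0$, so that $|S|\le k$. Negative contributions to $m$ occur only on $S$. Consequently

$$a_j\pm b_j\in S\cup\{g_0\}\qquad\text{for every dominant }j.$$

If $S$ is empty, then $\sigma=v(\mu)$ and $g_0=0$. A dominant $j$ then has $a_j\pm b_j=0$ and is settled, a contradiction. If $S$ is not empty, Lemma M applies and yields a nonzero element of $\Lambda$ of order at most $2^k$, again a contradiction.

*Conclusion.* Put $\Delta_j=U_j-U_{j,0}$. Both $U_j$ and $U_{j,0}$ are infinitely close to $(1,1,0)$, or to $1$. At that point the rational map $\nabla q/q$ has derivative $-H$, where $H=\operatorname{diag}(1,1,2,\dots,2)$, or $H=1$. Its value at $U_{j,0}$ has coordinates in $R$, and $H\Delta_j$ has no term of class $0$. Hence, if $\Delta_j\ne0$,

$$V_j-V_{j,0}=\mu(-H\Delta_j+E_j)\qquad\text{with }v(E_j)>v(\Delta_j).$$

It follows that $\Delta_j^T(V_j-V_{j,0})<0$ whenever $\Delta_j\ne0$. The second equation (12) now gives $\Delta_j=0$ for all $j$. ∎

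**PROOF OF THEOREM D:** *The case $k\ge2$.* For programs of a fixed size the assertion is a first-order sentence about $R$, because quantifiers over $\bar R$ can be eliminated. The value group $\Gamma$ of $R$ is divisible by the primes $p\le2^k$. Both $R$ and $\kappa((\Gamma))$ are Euclidean, so their orderings are defined by squares. By the Ax–Kochen–Ershov theorem we may assume $R=\kappa((\Gamma))$. The field $\tilde R$ of Lemma C is real closed and contains $\bar R$.

Let $X^*$ be a minimizer over $\bar R$. Add constraints $-\beta\le X_i\le\beta$, with $\beta\in R$ so large that $X^*$ satisfies them. Order $\mathbb Q\times\Gamma$ lexicographically, and put

$$R'=\kappa((\mathbb Q\times\Gamma)),\qquad\tilde R'=\kappa((\mathbb Q\times\tilde\Gamma)),\qquad\epsilon=t^{(1,0)}.$$

Relax every constraint by adding $\epsilon\cdot(1,1,0)$, or $\epsilon$, to $P_j$. The relaxed program has a bounded feasible set, and $X^*$ satisfies its constraints strictly.

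Over the reals, such a program has a central point for each $\mu>0$: any minimizer of $Q^TX-\mu\sum\log q(U_j)$ is one. By Tarski's principle, ours has a central point $X$ over $\tilde R'$ for $\mu=\epsilon$. Lemma C, applied to $R'$ and to the added bounds, shows that $X$ has coordinates in $R'$.

Let $U_j^*$ be the values of the relaxed constraints at $X^*$. Since $V_j\in-K_j^p$ and $U_j^TV_j\le2\epsilon$, (11) gives

$$Q^T(X-X^*)=\sum_jV_j^T(U_j-U_j^*)\le2l\epsilon,$$

where $l$ counts all the constraints.

On the elements of $\tilde R'$ that are bounded by elements of $R$, discarding the terms whose exponent has positive first coordinate is a ring homomorphism into $\tilde R$. It preserves weak inequalities and sends $\epsilon$ to $0$. It sends $X$ to a point $X^\circ$ over $R$ that is feasible for (4) and satisfies $Q^TX^\circ\le Q^TX^*$.

*The case $k=1$.* Let the quadratic constraint be $BX+P\in K_1$. Choose a minimizer $X^*$ over $\bar R$ at which as many linear inequalities as possible are tight. Turn these into equations, defining a manifold $M$ over $R$, and drop the other linear inequalities.

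By convexity, $X^*$ still is a minimizer. Every minimizer of the new program satisfies the dropped inequalities. Otherwise the segment joining it to $X^*$ would contain a minimizer of (4) with one more tight inequality. So it suffices to treat the new program.

The map $X\mapsto BX+P$ sends $M\cap\{Q^TX=\tau\}$ onto a manifold $Z(\tau)+N$. Here $Z$ is affine in $\tau$, and both $Z$ and the subspace $N$ are defined over $R$. (If $Q^TX$ is constant on $M$, only one value $\tau\in R$ occurs.) Let $\langle\ ,\ \rangle$ be the bilinear form of $q$. Diagonalizing $q$ on $N$ over $R$ leaves three cases.

1. The form takes a positive value on $N$. Then $N$ contains an interior point $D$ of $K_1$ over $R$, and $Z+\theta D\in K_1$ for large $\theta$.
2. The form is negative definite on $N$. Then $Z+N$ meets $K_1$ if and only if the point of $Z+N$ that is $q$-orthogonal to $N$ lies in $K_1$.
3. The form is negative semidefinite on $N$, with a null vector $0\neq D\in K_1\cap N$ over $R$. Then $Z+N$ meets $K_1$ if and only if $\langle Z,D\rangle>0$ or $Z\in N$. A common point is $Z+\theta D$ for large $\theta$, or $0$, respectively.

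In each case the feasible values of $\tau$ are described by sign conditions on polynomials of degree at most two over $R$. The least feasible value therefore lies in the Euclidean field $R$. For this value, the common point exhibited above can be taken over $R$, and so can a preimage $X$.

*Orthogonal solutions.* For a $k$-pair, both minimization problems in (3) have the form (4). If orthogonal solutions exist over $\bar R$, both minima are attained, and any two minimizers give equality in (2). We have just shown that minimizers can be chosen over $R$. ∎

**PROOF OF THEOREM F:** For $k$-pairs of a fixed size, Theorem I is a first-order statement. It therefore holds over $\bar R$, and Theorem D gives sufficiency in (i) and (ii).

Necessity in (i) follows from the square root example with the orthant. Necessity in (ii) follows from Theorem Q and the chain (5) with $m=p$. Part (iii) follows from (ii) and the characterization of real closed fields quoted above.

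In (iv), sufficiency is Theorem I. If $R\not\cong\mathbb R$, then $R$ is not Dedekind complete. So it splits into nonempty sets $A<B$, where $A$ has no greatest and $B$ no least element. Let $K\subseteq R^2$ be generated by $(0,1)$ and the vectors $(1,b)$, $b\in B$. Then $-K^p$ is generated by $(1,0)$ and the vectors $(-a,1)$, $a\in A$, and $K^{pp}=K$.

Take $C=\{0\}\times R$, $P=(1,0)$ and $Q=(0,1)$. The feasible points are $U=(1,b)$ and $V=(-a,1)$. All of them are interior points, yet $U^TV=b-a>0$. ∎

## 5. Real Programs

The nonarchimedean part of Theorem D has consequences for ordinary real programs. The bounds below depend neither on the dimensions of the cones nor on the number of variables or linear constraints.

**THEOREM E:** *Let $k\ge1$. Suppose that in (4) the cones are fixed real cones, at most $k$ of them quadratic, and that the other data are real rational functions of $t$. Suppose that the minimum is attained for all small $t>0$. Then, in the Puiseux expansion of the optimal value at $t=0^+$, no prime greater than $2^k$ divides the denominator of any exponent. Every prime $p\le2^k$ occurs for some such program.*

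**PROOF:** The real closure of $\mathbb R(t)$, with $t$ a positive infinitesimal, is the field of germs at $0^+$ of semialgebraic functions. It is identified with the field of algebraic Puiseux series [16]. By Tarski's principle, the program attains its minimum over this field, and the minimum is the germ of the optimal value.

The data lie in $\mathbb R((\Gamma_k))$. By Theorem D, so does the minimum. Conversely, the chain (5) with $m=p$ and $a=t$ has maximum $t^{1/p}$. ∎

Say that a real set is *represented with $k$ cones* if it is a projection of the feasible set of a real system (4) with at most $k$ quadratic cones. Wang [8] determined the least size of a representation of a weighted geometric mean of two variables among *simple* representations, which consist of inequalities $xy\ge z^2$ between individual variables. For prime exponents, nothing is gained by admitting cones of higher dimension, arbitrary affine arguments, or additional linear inequalities.

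**THEOREM L:** *Let $p$ be a prime. The set $\{(x,a)\in\mathbb R^2\mid x\ge0,\ x^p\le a\}$ can be represented with $k$ cones if and only if $2^k\ge p$.*

**PROOF:** If $2^k\ge p$, use (5) with $m=p$ and $u_0=x\ge0$. Conversely, suppose a representation is given. The set is not polyhedral, so $k\ge1$. Add the equation $a=t$ and maximize $x$. The maximum $t^{1/p}$ is attained, and Theorem E gives $p\le2^k$. ∎
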